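# Restricted Strong Convexity of the Quantile Loss in High Dimension: A Rounding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of regularized quantile regression in Wang and He (2024) rests on one theorem: with high probability, the subgradients of the empirical quantile loss satisfy a restricted strong convexity inequality. The original proof builds a Lipschitz minorant and then applies concentration, symmetrization, contraction and peeling. We give a one-page proof that uses only Markov's inequality, a union bound and random rounding to a lattice. It treats all radii and all subgradients at once, needs a weaker condition on the design, and gives a smaller failure probability. Error bounds for the $L_1$ penalty and for nonconvex penalties follow by short arguments, which we include.

**Keywords:** High-dimensional data, Quantile regression, Random rounding, Restricted strong convexity, Small-ball condition

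## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) requires no moments of the errors, which makes it attractive for heavy-tailed data. Its loss is piecewise linear, so the curvature needed for estimation appears only after averaging over the sample. Consider the model

$$Y=X^T\beta^*+\epsilon,\qquad P(\epsilon\le 0\mid X)=\tau\in(0,1), \tag{1}$$

where the dimension $p$ of $X$ may greatly exceed the sample size $n$. Write $S_n(\beta)$ for a subgradient of the empirical quantile loss. The main theorem (Theorem 1) of Wang and He (2024), hereafter WH, states that with high probability

$$\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle\ \ge\ a^*\|\Delta\|_2^2-c^*\sqrt{\frac{\log p}{n}}\,\|\Delta\|_1 \tag{2}$$

for all $\Delta$ in a restricted set $\mathbb C$ with $\|\Delta\|_2\le1$. From (2) they derive error bounds for the $L_1$-regularized estimator (QR-LASSO) and for stationary points under nonconvex penalties (QR-NCP).

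Inequalities like (2) were developed for smooth losses by Negahban et al. (2012) and Loh and Wainwright (2015). For the quantile loss and other Lipschitz losses, Belloni and Chernozhukov (2011) and Chinot et al. (2020) control increments of the loss by empirical process methods, while Tan et al. (2022) first smooth the loss. The theorem of WH is invoked as a tool in recent work such as Zhou and Lin (2026). We know of no proof of it other than the original one.

Our proof starts from the fact that each residual which changes sign between $\beta^*$ and $\beta^*+\Delta$ contributes $|X_i^T\Delta|/n$ to the left side of (2). We count such residuals, with a margin, for directions on a lattice, and reach all other directions by rounding. The results are as follows.

- We prove (2) from first principles. The proof needs no Lipschitz minorant and no theorem on suprema of empirical processes.
- The failure probability improves from $\delta_n+a_1p^{-a_2}$ to $\delta_n+9\exp(-\max\{\log p,\sqrt{n\log p}\})$. Here $\delta_n$ bounds the probability that some column of the design has a large norm.
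- WH bound the error density below on an interval whose length is dictated by the tails of $X$. We allow any fixed neighborhood of zero, under a small-ball condition that their assumptions imply.

The devices we use are not new. Approximation by a random discrete vector is Maurey's method (Pisier (1981)). The version used here, with a lattice, weights exponential in the $L_1$ norm and unbiased rounding, comes from the work of Barron et al. (2008) and Chatterjee and Barron (2014) on penalized likelihood. Schapire et al. (1998) used a margin to carry indicator functions through a random approximation. Bounding a nonnegative sum below by a count is the small-ball method of Mendelson (2015).

The closest arguments are those of Oliveira (2016) and Lecué and Mendelson (2017). They use Maurey's method to extend lower bounds on a quadratic form beyond sparse vectors, at a cost involving only the column norms. Our contribution is the pair of inequalities (A.2) and (A.3), which make these ideas apply to the discontinuous, nonhomogeneous function in (2).

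Section 2 fixes the setting, Section 3 states the results, and Section 4 adds some comments. Appendix A proves the main theorem. Appendix B proves the remaining statements and is not needed for Appendix A.

**Notation.** We assume $p\ge2$ and write $\omega=\sqrt{\log p/n}$, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The indicator of an event is $\mathrm I(\cdot)$, the $j$th coordinate vector is $e_j$, and $v_J$ is the restriction of $v$ to an index set $J$. Constants do not depend on $(n,p)$. Numbered references to WH are to the manuscript version of that paper.

## 2 Preliminaries

### 2.1 Background

The pairs $(X_i,\epsilon_i)$, $1\le i\le n$, are independent and follow (1). Each $X_i=(x_{i1},\dots,x_{ip})^T$ is distributed as $X$, with $x_{i1}=1$. Given $X_i$, the error $\epsilon_i$ has density $f_i$. Put $\Sigma=E(XX^T)$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$. The empirical loss is

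$$Q_n(\beta)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\qquad \rho_\tau(t)=t\{\tau-\mathrm I(t<0)\}.$$

The regularized objective is $Q_n(\beta)+\sum_{j\ge2}p_\lambda(|\beta_j|)$. Of the penalty we require only that, for some $\gamma_0\ge0$,

$$(\lambda-\gamma_0t)_+\le p_\lambda'(t)\le\lambda\qquad\text{for all }t>0. \tag{3}$$

The $L_1$ penalty is the case $\gamma_0=0$. The nonconvex penalties of WH, including SCAD and MCP, satisfy (3) with their constant $\gamma_0$.

Let $S=\{1\}\cup\{j:\beta_j^*\ne0\}$ and, for $a>0$, $S_a=\{1\}\cup\{j:|\beta^*_j|>a\}$. *Hard sparsity* means $|S|\le s$, and *soft sparsity* means $\sum_{j\ge2}|\beta_j^*|\le R$. For an index set $J\ni1$, define

$$\Gamma_J=\{\Delta:\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1+4\|\beta^*_{J^c}\|_1\}.$$

### 2.2 Subgradients and sign changes

The subgradients of $Q_n$ at $\beta$ are the vectors

$$S_n(\beta)=n^{-1}\sum_{i=1}^nX_i\{\zeta_i(\beta)-\tau\},$$

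where $\zeta_i(\beta)$ is $1$ if the residual $Y_i-X_i^T\beta$ is negative, $0$ if it is positive, and any number in $[0,1]$ if it is zero. For any choice of the two subgradients,

$$T(\Delta):=\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle=n^{-1}\sum_{i=1}^nT_i,\qquad T_i=\{\zeta_i(\beta^*+\Delta)-\zeta_i(\beta^*)\}X_i^T\Delta .$$

The two residuals are $\epsilon_i-X_i^T\Delta$ and $\epsilon_i$, and $\zeta_i$ cannot decrease when the residual strictly decreases. Hence

$$0\le T_i\le|X_i^T\Delta|,\quad\text{and}\quad T_i=|X_i^T\Delta|\ \text{ if $\epsilon_i$ lies strictly between $0$ and }X_i^T\Delta. \tag{4}$$

The main theorem uses nothing else about the loss.

We call $\widehat\beta$ *stationary* if $S_n(\widehat\beta)+g=0$ for some subgradient $S_n(\widehat\beta)$ and some $g$ of the following form. The first coordinate is $g_1=0$. For $j\ge2$, $g_j=\operatorname{sgn}(\widehat\beta_j)p'_\lambda(|\widehat\beta_j|)$ if $\widehat\beta_j\neq0$, and $|g_j|\le\lambda$ otherwise. This is the KKT condition (8) of WH. By convexity, every QR-LASSO minimizer is stationary.

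## 3 Main theory

### 3.1 Conditions on the errors and the design

The following are the conditions of WH. For QR-LASSO, $\mathbb C$ is $\Gamma_S$ under hard sparsity and $\Gamma_{S_a}$ under soft sparsity. For QR-NCP it is $\mathbb R^p$. In Theorem 1, $\mathbb C$ may be any subset of $\mathbb R^p$.

**Condition (C1).** For each $i$, $P(\epsilon_i\le0\mid X_i)=\tau$ and $f_i\ge m_0$ on $[-b_0,b_0]$, where $m_0,b_0>0$ are constants.

**Condition (C2).** The eigenvalues of $\Sigma$ are at most $k_u$, and $\Delta^T\Sigma\Delta\ge m_1\|\Delta\|_2^2$ on $\mathbb C$, where $k_u,m_1>0$ are constants.

**Condition (C3).** For a constant $m_x$, the event $A_n=\{\max_j\widehat\Sigma_{jj}\le m_x\}$ has probability at least $1-\delta_n$, where $\delta_n\to0$.

In WH the constant $b_0$ of (C1) is not arbitrary. Their Remark 1 and the hypothesis of their Lemma C.2 require it to satisfy their inequality (C.7), namely

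$$E\big\{(X^T\Delta)^2\,\mathrm I(|X^T\Delta|\ge b_0\|\Delta\|_2/2)\big\}\le\tfrac12E(X^T\Delta)^2\qquad\text{for }\Delta\in\mathbb C. \tag{5}$$

We replace (5) by a weaker small-ball condition.

**Condition (C4).** There are constants $\theta\in(0,b_0]$ and $q\in(0,1]$ such that $P(|X^T\Delta|\ge3\theta\|\Delta\|_2)\ge q$ for all $\Delta\in\mathbb C$.

**Lemma 1.** *Condition (C2) and inequality (5) imply (C4), with $\theta=\sqrt{m_1}/6$ and $q=m_1/b_0^2$.*

**Remark 1.** Since $\theta$ can always be decreased, (C4) places no restriction on $b_0$. Some condition of this kind is unavoidable. Lemma B.2 shows that (2) can fail under (C1)–(C3) if (5) is simply omitted. It also shows that (2) itself forces a small-ball bound at every unit vector of $\mathbb C$ where its right side is at least $a^*/2$.

### 3.2 A lower bound for the subgradients

**Theorem 1.** *Assume (C1)–(C3) together with (5) or, more generally, with (C4). Let*

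$$a^*=\frac{m_0\theta^2q}{2},\qquad c^*=4\theta+\frac{m_x+k_u}{\theta}.$$

*With probability at least $1-\delta_n-9\exp(-\max\{\log p,\sqrt{n\log p}\})$, the inequality*

$$\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle\ \ge\ a^*\big(\|\Delta\|_2^2\wedge\|\Delta\|_2\big)-c^*\sqrt{\frac{\log p}{n}}\,\|\Delta\|_1 \tag{6}$$

*holds simultaneously for all $\Delta\in\mathbb C$ and all choices of the two subgradients.*

For $\|\Delta\|_2\le1$ this gives Theorem 1 of WH, with $a_1=9$ and $a_2=1$ in their probability bound $1-\delta_n-a_1\exp(-a_2\log p)$. For $\|\Delta\|_2>1$ it gives their Lemma C.4.

**Remark 2 (Comparison of the proofs).** WH construct a minorant from two cutoff functions and verify that it is Lipschitz. They control its fluctuations by the bounded difference inequality, symmetrization, the contraction theorem and a sub-Gaussian maximal inequality. They then peel over $\|\Delta\|_1/\|\Delta\|_2$ on a sphere, and treat zero residuals and large $\Delta$ separately.

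One could shorten that route by using convexity to replace the minorant with an increment of the loss, but the empirical process steps would remain. In Appendix A, one weighted union bound and one variance computation do the work of all these steps.

**Remark 3 (Constants).** The theorem of WH asserts only that $a^*$ and $c^*$ exist, and our values differ from those in their proof. The size of $a^*$ matters for QR-NCP, where it is compared with $\gamma_0$. Lemma B.3 therefore shows that under (5) the same argument also yields their value $a^*=m_0m_1/8$, with another constant $c^*$.

**Remark 4 (The exponent).** The order $\sqrt{n\log p}$ cannot be improved when $\omega\to0$ and the $f_i$ are bounded by a constant $\bar f$. Take $\Delta=te_1$ with $t=2c^*\omega/a^*$, a vector that lies in every $\Gamma_J$. For small $\omega$ the right side of (6) is positive. The left side is zero if no $\epsilon_i$ lies in $[0,t]$, and this has probability at least $(1-\bar ft)^n=\exp\{-O(\sqrt{n\log p})\}$.

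### 3.3 Estimation error bounds

Let $\widehat\Delta=\widehat\beta-\beta^*$ and $\lambda=k_0\omega$. Both theorems below assume the conditions of Theorem 1, with $\mathbb C$ as in Section 3.1. The pair $(a^*,c^*)$ may be taken from Theorem 1 or, under (5), from Lemma B.3. The conclusions hold on an event of probability at least $1-\delta_n-11/p$.

**Theorem 2 (QR-LASSO).** *Let $k_0\ge4\sqrt{m_x}$ and $K=4(2k_0+c^*)/a^*$. Every minimizer satisfies*

$$\|\widehat\Delta\|_1\le4\sqrt{|J|}\,\|\widehat\Delta\|_2+4\|\beta^*_{J^c}\|_1\qquad\text{for all }J\ni1. \tag{7}$$

*(i) Under hard sparsity, if $n>K^2s\log p$, then $\|\widehat\Delta\|_2\le K\sqrt s\,\omega$.*

*(ii) Under soft sparsity, if $R\ge\omega$ and $K\omega\max\{2,R\}<1/2$, then $\|\widehat\Delta\|_2\le2\max\{\sqrt2K,\sqrt K\}\sqrt{R\omega}$.*

**Theorem 3 (QR-NCP).** *Let $k_0\ge4(\sqrt{m_x}+c^*)$, $4a^*>3\gamma_0$, $\|\beta^*\|_1<\kappa$ and $\omega<2a^*/(3\kappa k_0)$. Every stationary point with $\|\widehat\beta\|_1<\kappa$ satisfies (7) and the following bounds.*

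*(i) Under hard sparsity, $\|\widehat\Delta\|_2\le5k_0\sqrt s\,\omega/(4a^*-3\gamma_0)$.*

*(ii) Under soft sparsity, if $R\ge\omega$ and $a^*>\gamma_0$, then $\|\widehat\Delta\|_2\le\max\{3\sqrt2M,2\sqrt M\}\sqrt{R\omega}$, where $M=k_0/(a^*-\gamma_0)$.*

**Remark 5.** With $J=S$ or $J=S_a$ in (7), these statements give Theorems 2 and 3 of WH, subject to three comments on the latter.

First, their requirement $k_0\ge4\max\{2\sqrt{m_x},c^*\}$ implies ours when read with $2c^*$ in place of $c^*$, and $2c^*$ is an equally valid constant in (6). Second, we state the restrictions on $\gamma_0$ and both upper bounds on $\omega$, all of which their proof uses. Third, their soft-sparsity $L_1$ bound has $2\|\beta^*_{S_a^c}\|_1$ where ours has $4\|\beta^*_{S_a^c}\|_1$, and we do not recover the coefficient 2. The equality in their (C.36) omits one copy of $p_\lambda(\beta^*_{S_a^c})$, and their argument also gives 4 once it is restored.

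## 4 Discussions

The proof shows where the tolerance in (2) comes from. Rounding a direction $u$ to a lattice of spacing $\eta$ costs a variance of order $\eta\|u\|_1$. The union bound over that lattice costs $\|u\|_1\log p/(n\eta)$. The two costs balance at $\eta=\sqrt{\log p/n}$.

The rounding errors in different coordinates are independent, so only the diagonals of $\Sigma$ and $\widehat\Sigma$ enter. Thus under (C4), condition (C2) may be reduced to $\max_j\Sigma_{jj}\le k_u$. The argument also applies unchanged to any average of terms with property (4).

## Appendix A Proof of the main theorem

**Proof of Lemma 1.** Let $Z=|X^T\Delta|/\|\Delta\|_2$ for a nonzero $\Delta\in\mathbb C$. By (C2) and (5),

$$\frac{m_1}{2}\le E\{Z^2\,\mathrm I(Z<b_0/2)\}\le\frac{m_1}{4}+\frac{b_0^2}{4}P\big(Z\ge\sqrt{m_1}/2\big).$$

Hence $P(Z\ge3\theta)\ge m_1/b_0^2$. In particular $m_1\le b_0^2$, so $\theta\le b_0$. $\square$

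**Proof of Theorem 1.** By Lemma 1 we may assume (C4). For $v\in\mathbb R^p$ and $0\le r\le1$, let

$$W_i(v,r)=\mathrm I\big(0<|\epsilon_i|<\theta r,\ \ \operatorname{sgn}(\epsilon_i)X_i^Tv\ge2\theta\big).$$

*Step 1 (A union bound).* Let $B_n$ be the event that

$$\frac1n\sum_{i=1}^nW_i(v,r)\ \ge\ \frac1{2n}\sum_{i=1}^nEW_i(v,r)-\omega(\|v\|_1+2) \tag{A.1}$$

for all $v\in\omega\mathbb Z^p$ and all $r\in\omega\mathbb Z\cap[0,1]$.

Since $e^{-w}\le1-w/2$ on $[0,1]$, we have $E\exp(\frac12EW_i-W_i)\le1$. By independence and Markov's inequality, (A.1) fails at a given $v=\omega z$ and $r$ with probability at most $e^{-n\omega(\|v\|_1+2)}=p^{-\|z\|_1}e^{-2n\omega}$. It never fails at $r=0$, and there are at most $1/\omega=n\omega/\log p\le e^{n\omega}$ other values of $r$. Therefore

$$P(B_n^c)\le e^{-n\omega}\sum_{z\in\mathbb Z^p}p^{-\|z\|_1}=e^{-n\omega}\Big(\frac{p+1}{p-1}\Big)^p\le9e^{-n\omega}.$$

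If $\omega\le1$, then $n\omega=\sqrt{n\log p}\ge\log p$. If $\omega>1$, only $r=0$ occurs and $P(B_n^c)=0$. So $A_n\cap B_n$ has the probability claimed in the theorem. Fix a sample in this event.

*Step 2 (Comparison with a lattice point).* Take a nonzero $\Delta\in\mathbb C$ and write $\Delta=du$ with $d=\|\Delta\|_2$. Let $r$ be the largest multiple of $\omega$ not exceeding $d\wedge1$. For every $v$,

$$\frac{T_i}{\theta d}\ \ge\ W_i(v,r)-\theta^{-2}\{X_i^T(v-u)\}^2. \tag{A.2}$$

Indeed, $T_i\ge0$, and the right side is positive only if $W_i(v,r)=1$ and $|X_i^T(v-u)|<\theta$. In that case $\operatorname{sgn}(\epsilon_i)X_i^T\Delta>\theta d>|\epsilon_i|>0$, so $T_i>\theta d$ by (4).

Next, given $X_i$ with $|X_i^Tv|\ge2\theta$, we have $W_i(v,r)=1$ whenever $\epsilon_i$ falls in a certain subinterval of $[-b_0,b_0]$ of length $\theta r$. Put $\mu=m_0\theta q$, and note that $\mu\le m_0\theta\le1$ because $f_i$ is a density. By (C1), (C4) and Markov's inequality,

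$$EW_i(v,r)\ \ge\ m_0\theta r\big\{q-P(|X^T(v-u)|>\theta)\big\}\ \ge\ \mu r-\theta^{-2}(v-u)^T\Sigma(v-u). \tag{A.3}$$

Average (A.2) over $i$ and apply (A.1) and (A.3). For every $v\in\omega\mathbb Z^p$ we obtain

$$\frac{T(\Delta)}{\theta d}\ \ge\ \frac{\mu r}{2}-\omega(\|v\|_1+2)-\theta^{-2}(v-u)^T(\widehat\Sigma+\Sigma)(v-u). \tag{A.4}$$

*Step 3 (Rounding).* Choose $v$ at random by rounding each $u_j$, independently, to one of the two adjacent multiples of $\omega$, in such a way that $v_j$ has mean $u_j$. If $u_j$ is already a multiple, set $v_j=u_j$.

The two multiples do not have opposite signs, so $|v_j|$ has mean $|u_j|$. The variance of $v_j$ is the product of the distances from $u_j$ to the two multiples, which is at most $\omega|u_j|$. The quadratic form in (A.4) therefore has mean

$$\sum_{j=1}^p(\widehat\Sigma_{jj}+\Sigma_{jj})\operatorname{Var}(v_j)\le(m_x+k_u)\,\omega\|u\|_1 .$$

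Average (A.4) over $v$, and use $r\ge(d\wedge1)-\omega$, $\mu\le1$ and $\|u\|_1\ge1$. This gives

$$\frac{T(\Delta)}{\theta d}\ \ge\ \frac{\mu}{2}(d\wedge1)-\Big(4+\frac{m_x+k_u}{\theta^2}\Big)\omega\|u\|_1 .$$

Multiplying by $\theta d$ yields (6). $\square$

## Appendix B Additional technical results

The derivation of Theorems 2 and 3 follows the scheme of Negahban et al. (2012), Loh and Wainwright (2015) and WH. One deterministic lemma serves for both. In the lemma and the two proofs after it, $d=\|\widehat\Delta\|_2$.

**Lemma B.1.** *Let $\widehat\beta$ be stationary, and put $D=-\langle g,\widehat\Delta\rangle+\frac\lambda4\|\widehat\Delta\|_1$. For every $J\ni1$,*

$$4D\le3\gamma_0d^2+\lambda\big(5\|\widehat\Delta_J\|_1-2\|\widehat\Delta_{J^c}\|_1+7\|\beta^*_{J^c}\|_1\big). \tag{B.1}$$

*If the expression in parentheses is nonnegative, then $\widehat\Delta\in\Gamma_J$ and the inequality in (7) holds for this $J$.*

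**Proof.** For $j\in J$ we use $|g_j|\le\lambda$. For $j\notin J$, write $t=|\widehat\Delta_j|$ and $b=|\beta_j^*|$. It suffices to show that

$$-4g_j\widehat\Delta_j\le3(\gamma_0t^2-\lambda t)+7\lambda b .$$

If $t\le b$, this follows from $|g_j|\le\lambda$. If $t>b$, then $\widehat\beta_j$ has the sign of $\widehat\Delta_j$, so the left side equals $-4|g_j|t\le0$. This settles the case $\gamma_0t\ge\lambda$. In the remaining case, (3) gives

$$|g_j|t\ge\{\lambda-\gamma_0(t+b)\}t\ge\lambda t-\gamma_0t^2-\lambda b,$$

and we use $-4|g_j|t\le-3|g_j|t$. This proves (B.1). The last assertion follows from the definition of $\Gamma_J$ and from $\|\widehat\Delta_J\|_1\le\sqrt{|J|}\,d$. $\square$

We next specify the event used in both theorems. Take $S_n(\beta^*)=n^{-1}\sum_iX_i\xi_i$ with $\xi_i=\mathrm I(\epsilon_i<0)-\tau$. Given the design, the $\xi_i$ are independent, centered, and confined to an interval of length one. By Hoeffding's inequality, the $j$th coordinate of $S_n(\beta^*)$ exceeds $t$ in absolute value with conditional probability at most $2\exp(-2nt^2/\widehat\Sigma_{jj})$.

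On $A_n$, this bound is at most $2p^{-2}$ for $t=\sqrt{m_x}\,\omega$. Hence, with probability at least $1-\delta_n-11/p$, both (6) and $\|S_n(\beta^*)\|_\infty\le\sqrt{m_x}\,\omega$ hold. On this event every stationary point satisfies

$$0\le T(\widehat\Delta)\le-\langle g,\widehat\Delta\rangle+\sqrt{m_x}\,\omega\|\widehat\Delta\|_1. \tag{B.2}$$

Under soft sparsity with $R\ge\omega$, we also have

$$|S_\omega|\le1+R/\omega\le2R/\omega,\qquad\|\beta^*_{S_\omega^c}\|_1\le R. \tag{B.3}$$

**Proof of Theorem 2.** By (B.2), $0\le T(\widehat\Delta)\le D\le2\lambda\|\widehat\Delta\|_1$. Lemma B.1 with $\gamma_0=0$ gives (7) and $\widehat\Delta\in\mathbb C$. By (6) and (7), for every $J\ni1$,

$$d^2\wedge d\le K\omega\big(\sqrt{|J|}\,d+\|\beta^*_{J^c}\|_1\big).$$

(i) Take $J=S$. Then $d\wedge1\le K\omega\sqrt s<1$, which is the claim.

(ii) The choice $J=\{1\}$ gives $d^2\wedge d\le d/4+1/2$, so $d<1$. Now take $J=S_\omega$. By (B.3), $x=d/\sqrt{R\omega}$ satisfies $x^2\le\sqrt2Kx+K$. Hence $x\le\sqrt2K+\sqrt K$, which implies the claim. $\square$

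**Proof of Theorem 3.** By (6), (B.2) and the choice of $k_0$, we have $a^*(d^2\wedge d)\le D$. Since $\langle g,\widehat\beta\rangle\ge0$,

$$D\le\lambda\|\beta^*\|_1+\tfrac\lambda4\|\widehat\Delta\|_1\le\tfrac32\lambda\kappa<a^*.$$

Thus $d<1$, and (B.1) gives, for every $J\ni1$,

$$(4a^*-3\gamma_0)d^2\le\lambda\big(5\|\widehat\Delta_J\|_1-2\|\widehat\Delta_{J^c}\|_1+7\|\beta^*_{J^c}\|_1\big).$$

The left side is nonnegative, so (7) holds. Taking $J=S$ proves (i).

For (ii), take $J=S_\omega$. By (B.3), $x=d/\sqrt{R\omega}$ satisfies $x^2\le M(5\sqrt2x+7)/4$. If $x$ exceeded both $3\sqrt2M$ and $2\sqrt M$, the right side would be less than $(5/12+7/16)x^2<x^2$, a contradiction. $\square$

The last two lemmas support Remarks 1 and 3.

**Lemma B.2.** *(i) There is a model satisfying (C1)–(C3), with $\mathbb C=\mathbb R^p$ and any fixed $b_0$, in which (2) fails with probability tending to one, whatever the constants $a^*,c^*>0$.*

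*(ii) Assume (C2), and let $u$ be a unit vector with $c^*\omega\|u\|_1\le a^*/2$. If (2) holds at $\Delta=u$ with probability at least $1/2$, then $P(|X^Tu|\ge a^*/8)\ge(a^*)^2/(64k_u)$.*

**Proof.** (i) Let $p=n^2$ and $\tau=1/2$, with standard normal errors independent of the design. Let the coordinates $x_j$, $j\ge2$, be independent and symmetric, with $|x_j|=j^{1/8}$ with probability $j^{-1/4}$ and $x_j=0$ otherwise. Then $\Sigma$ is the identity, and (C1) and (C2) hold.

For $j\ge2$, $\widehat\Sigma_{jj}=N_j/EN_j$, where $N_j$ is binomial with mean at least $\sqrt n$. Chernoff's bound $P(N_j\ge2EN_j)\le\exp(-EN_j/3)$ gives (C3) with $m_x=2$ and $\delta_n=n^2e^{-\sqrt n/3}$. On $A_n$, (4) gives

$$T(e_p)\le n^{-1}\sum_i|x_{ip}|=p^{-1/8}\,\widehat\Sigma_{pp}\le2n^{-1/4}.$$

The right side of (2) at $\Delta=e_p$ tends to $a^*>0$.

(ii) By (4), $n^{-1}\sum_i|X_i^Tu|\ge a^*/2$ with probability at least $1/2$. Taking expectations and applying the Cauchy–Schwarz inequality,

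$$a^*/4\le E|X^Tu|\le a^*/8+\{k_uP(|X^Tu|\ge a^*/8)\}^{1/2}.\qquad\square$$

**Lemma B.3.** *Under (C1)–(C3) and (5), the conclusion of Theorem 1 also holds with $a^*=m_0m_1/8$ and $c^*=b_0\{4+(m_x+k_u)/\theta^2\}$, where now $\theta=m_1/(16b_0)$.*

**Proof.** We weight the count. Put $\psi_i=(|X_i^Tv|-\theta)_+\wedge b_0$ and

$$W_i(v,r)=b_0^{-1}\psi_i\,\mathrm I\big(0<\operatorname{sgn}(X_i^Tv)\,\epsilon_i<r\psi_i\big).$$

Step 1 of Appendix A used only independence and $0\le W_i\le1$, so it is unchanged.

In Step 2, let $Z_i=|X_i^Tu|\wedge b_0$. If $|X_i^T(v-u)|<\theta$, then $Z_i-2\theta\le\psi_i\le Z_i$, and $X_i^Tu$ has the sign of $X_i^Tv$ whenever $\psi_i>0$. In that case (4) gives $T_i\ge b_0dW_i$. So (A.2) holds with $b_0d$ in place of $\theta d$ on the left.

Considering separately the cases $|X_i^T(v-u)|<\theta$ and $|X_i^T(v-u)|\ge\theta$, we also get

$$\psi_i^2\ge Z_i^2-4\theta b_0-b_0^2\theta^{-2}\{X_i^T(v-u)\}^2 .$$

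Now $EW_i\ge m_0rb_0^{-1}E\psi_i^2$ by (C1), $EZ_i^2\ge m_1/2$ by (C2) and (5), and $m_0b_0\le1$. Hence the final bound in (A.3) holds with $\mu=m_0m_1/(4b_0)$. This is at most one because $m_1\le b_0^2$. Step 3 is unchanged, and multiplying its last display by $b_0d$ gives the result. $\square$
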